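\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\I}{\mathbf{I}}

\title{A SHORT PROOF OF THE OPTIMAL DETECTION DELAY IN MULTI-STREAM DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the mean rises in a small fraction of many normal data streams.
Chan determined how quickly this can be detected under an average run length constraint, and showed that his detectability score stopping rule is optimal.
We give a short proof of both results, with no truncation of likelihood ratios or scores.
The lower bound comes from one moment of the likelihood ratio, of order $q \in (1,2]$.
Different choices of $q$ give the two branches of the logarithmic delay and the polynomial delay, and the minimax bound follows by conditioning.
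The upper bound comes from one exponential moment of the score.
In the polynomial domain the upper bound is false if the set of affected streams is allowed to be empty.
We show this, and prove the stated rate when that one outcome is excluded.
\end{abstract}

\section{Introduction}

Suppose that $N$ streams of normal observations are monitored together, and that at an unknown time $\nu$ the mean rises in an unknown set $\cN$ of them.
An alarm should follow soon after $\nu$, yet the average run length to a false alarm must be at least $\gamma$.
For one stream this trade-off is described by Lorden \cite{Lor71} and Pollak \cite{Pol85}.
For many streams Mei \cite{Mei10} adds up CUSUM scores, and Xie and Siegmund \cite{XS13} add up mixture log likelihood ratios.

Chan \cite{Cha17} finds the best trade-off when $\log\gamma \sim N^\zeta$ and a fraction $N^{-\beta}$ of the streams is affected.
As $\beta$ increases the optimal delay is first 1, then logarithmic in $N$, then polynomial in $N$.
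His lower bound passes through the Neyman--Pearson lemma to a truncated log likelihood ratio.
Four estimates are checked on each of two parts of the logarithmic domain, another truncation handles the polynomial domain, and the minimax version has a proof of its own.
His upper bound uses a truncation of the score and four law of large numbers arguments.

Huang \cite{Hua23} studies a rule based on p-values, and constants in the polynomial domain when $\#\cN$ is given, but refers to \cite{Cha17} for the logarithmic lower bound.
Gong, Kipnis and Xie \cite{GKX24} analyze higher criticism over short horizons, a setting that corresponds to $\zeta=0$.
We know of no earlier proof of Chan's result that is simpler than his own.

The related fixed-sample problem is sparse mixture detection, see Ingster \cite{Ing97} and Donoho and Jin \cite{DJ04}.
Cai and Wu \cite{CW14} treat it with the Hellinger distance.
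This controls the sum of the two error probabilities, whereas here the Type I error is exponentially small.
Error exponents for sparse testing are studied in \cite{LMV15, MS20}.

In this paper we reduce each half of Chan's result to a moment calculation on a single stream.
For the lower bound we change measure by H\"older's inequality, as is standard in strong converses based on R\'enyi divergence, see \cite{CG24, VJ18}.
Our observation is that a moment of suitable order between 1 and 2 already gives the sharp constant.
For the upper bound we compute the mean of $e^{-V}$, where $V$ is the total score.
Each stream contributes a bounded factor to $e^{-V}$, so neither truncation nor variance estimates are needed.

In Sections 2 and 3 we state the lower and upper bounds, together with a correction that is necessary in the polynomial domain.
These cover Theorems 1, 2 and 4 of \cite{Cha17}.
We do not treat his Theorem 3, which concerns a different stopping rule.
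Sections 4 and 5 contain the proofs.
All references to \cite{Cha17}, including the correction, are to the arXiv text, which may differ from the journal version.

\section{Lower bound on the detection delay}

Fix $\mu>0$ and let
$$X_{nt} = Y_{nt} + \mu \I_{\{t \geq \nu,\, n \in \cN\}}, \qquad 1 \leq n \leq N, \ t \geq 1,$$
where the $Y_{nt}$ are i.i.d.\ N(0,1).
The set $\cN$ is independent of the $Y_{nt}$ and contains each $n$ independently with probability $p \in (0,1)$.
Write $M=\#\cN$, and let $Y$ be a generic N(0,1) variable.
Probability and expectation for change-point $\nu$ are written $P_\nu$ and $E_\nu$, and $\nu=\infty$ means that no change occurs.

The average run length of a stopping rule $T$ is ${\rm ARL}(T)=E_\infty T$.
We measure its delay in three ways:
\begin{align*}
D_N(T) &= \sup_\nu E_\nu(T-\nu+1 \mid T \geq \nu), \\
D_N^+(T) &= \sup_\nu E_\nu(T-\nu+1 \mid T \geq \nu,\ \cN \neq \emptyset), \\
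D_{N,m}(T) &= \sup_\nu \max_{\#A=m} E_\nu(T-\nu+1 \mid T \geq \nu,\ \cN=A).
\end{align*}
The suprema are over finite $\nu$ with $P_\infty\{T \geq \nu\}>0$.
The first and third are the Bernoulli and minimax criteria of \cite{Cha17}.
Under $P_\nu$ the event $\{T \geq \nu\}$ is determined by the $Y_{nt}$ with $t<\nu$.
Conditioning on it therefore leaves the joint law of $\cN$ and the later observations unchanged, a fact that we use throughout.

We let $N \to \infty$ with
\begin{equation} \label{cal}
\log\gamma \sim N^\zeta, \qquad p \sim N^{-\beta}, \qquad 0<\zeta<1, \quad 0<\beta<1.
\end{equation}
In Theorems \ref{thm1} and \ref{thm2}, $D$ stands for any one of $D_N$, $D_N^+$ and $D_{N,m}$ with $m \sim N^{1-\beta}$.
The constant of the logarithmic domain, see \cite{Cha17, CW15}, is
$$\rho=\rho(\beta,\zeta) = \begin{cases}
\beta-\frac{1-\zeta}{2} & \text{if } \frac{1-\zeta}{2} < \beta \leq \frac{3(1-\zeta)}{4}, \\[2pt]
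(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2 & \text{if } \frac{3(1-\zeta)}{4} < \beta < 1-\zeta.
\end{cases}$$

\begin{thm} \label{thm1}
Assume \eqref{cal}, and let $T$ $(=T_N)$ be any stopping rule with ${\rm ARL}(T) \geq \gamma$.

{\rm (a)} For $\frac{1-\zeta}{2}<\beta<1-\zeta$,
$$\liminf_{N \to \infty} \frac{D(T)}{\log N} \geq 2\mu^{-2}\rho(\beta,\zeta).$$

{\rm (b)} For $\beta>1-\zeta$,
$$\liminf_{N \to \infty} \frac{\log D(T)}{\log N} \geq \beta+\zeta-1.$$
\end{thm}

The two branches of $\rho$ enter the proofs only through the exponent
\begin{equation} \label{qstar}
q_* = \min\big\{2, \sqrt{(1-\zeta)/\rho}\big\},
\end{equation}
which lies in $(1,2]$ and satisfies
\begin{align}
q_*\beta-q_*(q_*-1)\rho &= 1-\zeta, \label{id1} \\
\tfrac12 q_*^2\rho-(q_*-1)^2\rho &= \beta-\tfrac{1-\zeta}{2}. \label{id2}
\end{align}
Indeed on the first branch $\rho \leq \frac{1-\zeta}{4}$, so $q_*=2$ and both identities restate the definition of $\rho$.
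On the second branch put $x=\sqrt{1-\zeta}$ and $y=\sqrt{1-\zeta-\beta}$, so that $0<y<x/2$, $\beta=x^2-y^2$ and $q_*=x/(x-y)$.
The left-hand sides of \eqref{id1} and \eqref{id2} are then $x(x+y)-xy=x^2$ and $x^2/2-y^2=\beta-x^2/2$, as required.
Appendix A explains how $q_*$ is found.

\section{Optimality of the detectability score}

For a window $1 \leq s \leq t$ of length $k=t-s+1$ let $Z_{nst}=k^{-1/2}\sum_{i=s}^t X_{ni}$.
Given $0<p_0 \leq 1$, put
$$f(z)=\lambda e^{(z^+)^2/4}, \qquad \lambda=2(\sqrt2-1), \qquad u(z)=p_0[f(z)-1].$$
Chan's detectability score and stopping rule are
$$V_{st}=\sum_{n=1}^N \log[1+u(Z_{nst})], \qquad
T_S=\inf\Big\{t: \max_{s \geq 1:\, t-s+1 \in \cK} V_{st} \geq b\Big\}.$$
The window lengths are those of Lai \cite{Lai95}: for an integer $k_1 \geq 1$ and a fixed $r>1$,
$$\cK=\{1,\ldots,k_1\} \cup \{\lfloor r^j k_1 \rfloor: j \geq 1\}.$$

\begin{thm} \label{thm2}
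Let the threshold $b$ be such that ${\rm ARL}(T_S)=\gamma$.
Then $b \leq \log(4\gamma^2+2\gamma)$.
Assume further \eqref{cal}, $k_1/\log N \to \infty$ and $p_0=c[(\log\gamma)/N]^{1/2}$ with $c>0$ fixed.

{\rm (a)} For $\beta<\frac{1-\zeta}{2}$, $D(T_S) \to 1$.

{\rm (b)} For $\frac{1-\zeta}{2}<\beta<1-\zeta$,
$$\frac{D(T_S)}{\log N} \to 2\mu^{-2}\rho(\beta,\zeta).$$

{\rm (c)} For $\beta>1-\zeta$, and $D$ either $D_N^+$ or $D_{N,m}$,
\begin{equation} \label{poly}
\frac{\log D(T_S)}{\log N} \to \beta+\zeta-1,
\end{equation}
whereas $\log D_N(T_S) \sim N^\zeta$.
\end{thm}

\textsc{Remarks}.
1. In \cite{Cha17} the limit \eqref{poly} is asserted for $D_N$, and in that form it is false.
If $\cN$ is empty then nothing changes, so every rule with ${\rm ARL}(T) \geq \gamma$ has
\begin{equation} \label{empty}
D_N(T) \geq E_1 T \geq (1-p)^N\gamma=\exp\{[1+o(1)]N^\zeta\} \quad \text{when } \beta>1-\zeta.
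\end{equation}
The argument in \cite{Cha17} takes $|M-Np| \leq N^{(1+\zeta)/2}$ to imply $M \sim N^{1-\beta}$, but this range includes $M=0$.
Part (c) shows that the empty set is the only obstruction.

2. The threshold bound and parts (a) and (b) hold exactly as stated in \cite{Cha17}.

\section{Proof of Theorem \ref{thm1}}

The following non-asymptotic lemma covers both domains.

\begin{lem} \label{lem1}
Let $E_\infty T \geq \gamma$, let $k<\gamma$ be a positive integer and let $1<q \leq 2$.
There is an $s$ with $P_\infty\{T \geq s\}>0$ for which $\alpha:=P_s\{T<s+k \mid T \geq s\}$ satisfies
\begin{equation} \label{key}
\alpha^q \leq \exp\big\{Np^q e^{q(q-1)k\mu^2/2}-(q-1)\log(\gamma/k)\big\}.
\end{equation}
\end{lem}

\begin{proof}
As in Lai \cite{Lai95}, choose $s$ with $P_\infty\{T<s+k \mid T \geq s\} \leq k/\gamma$.
If there were no such $s$, then $P_\infty\{T>jk\}<(1-k/\gamma)^j$ for all $j \geq 1$, and so $E_\infty T \leq k\sum_{j \geq 0}P_\infty\{T>jk\}<\gamma$.

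The likelihood ratio of $P_s$ to $P_\infty$ for the observations before time $s+k$ is
$$L=\prod_{n=1}^N L_n, \qquad L_n=1-p+pW_n, \qquad W_n=\exp\Big(\mu\sum_{t=s}^{s+k-1}X_{nt}-k\mu^2/2\Big).$$
Under $P_\infty$ it is independent of $\{T \geq s\}$, so H\"older's inequality gives
\begin{equation} \label{holder}
\alpha=E_\infty(L\,\I_{\{T<s+k\}} \mid T \geq s) \leq (E_\infty L^q)^{1/q}(k/\gamma)^{(q-1)/q}.
\end{equation}
The function $v \mapsto v^{q-1}$ is concave and subadditive.
Hence $E_\infty L_n^{q-1} \leq 1$ and $L_n^{q-1} \leq 1+(pW_n)^{q-1}$.
Since $E_\infty W_n=1$, it follows that
\begin{equation} \label{mom}
E_\infty L_n^q=(1-p)E_\infty L_n^{q-1}+pE_\infty(W_nL_n^{q-1}) \leq 1+p^qE_\infty W_n^q=1+p^qe^{q(q-1)k\mu^2/2}.
\end{equation}
Multiply over $n$, use $1+v \leq e^v$ and substitute into \eqref{holder}.
\end{proof}

Inequality \eqref{mom} is of von Bahr--Esseen type \cite{BE65}, and the way it is derived is familiar from moment bounds for branching martingales, see \cite{HH09}.
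We now choose $k$ and $q$.

\medskip
Case 1: $\frac{1-\zeta}{2}<\beta<1-\zeta$.
Take $q=q_*$ and $k=\lfloor(1-\delta)2\mu^{-2}\rho\log N\rfloor$, with $0<\delta<1$.
By \eqref{id1},
$$Np^qe^{q(q-1)k\mu^2/2}=O(N^{1-q\beta+(1-\delta)q(q-1)\rho})=O(N^{\zeta-\delta q(q-1)\rho})=o(N^\zeta).$$
The exponent in \eqref{key} is therefore asymptotic to $-(q-1)N^\zeta$.

\medskip
Case 2: $\beta>1-\zeta$.
Take $k=\lfloor\delta N^{\beta+\zeta-1}\rfloor$ and $q=1+1/k$, with $0<\delta<e^{-\mu^2}$.
Since $q(q-1)k=q \leq 2$, the exponent in \eqref{key} is at most
$$Npe^{\mu^2}-k^{-1}\log(\gamma/k) \sim -(\delta^{-1}-e^{\mu^2})N^{1-\beta}.$$

In both cases $N\alpha \to 0$.
Hence if $G$ is an event determined by $\cN$ that has probability at least $1/(N+1)$, then
$$E_s(T-s+1 \mid T \geq s,\ G) \geq k[1-(N+1)\alpha] \sim k.$$
For $D_N$ let $G$ be the sure event, and for $D_N^+$ let $G=\{M \geq 1\}$.
Since $D_{N,m}$ does not depend on $p$, for it we may take $p=m/N$.
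Then $m$ is the most likely of the $N+1$ values of $M$, and we let $G=\{M=m\}$.
Thus $D(T) \geq [1+o(1)]k$ for all three criteria.
This proves (b), and (a) follows on letting $\delta \to 0$. \qed

\section{Proof of Theorem \ref{thm2}}

The threshold is bounded as in \cite{Cha17}.
Since $Ef(Y)=\lambda(1+\sqrt2)/2=1$, we have $Eu(Y)=0$, so $E_\infty e^{V_{st}}=1$ and $P_\infty\{V_{st} \geq b\} \leq e^{-b}$.
At most $\gamma(2\gamma+1)$ windows end by time $2\gamma$.
By Markov's inequality and a union bound,
$$\tfrac12 \leq P_\infty\{T_S \leq 2\gamma\} \leq \gamma(2\gamma+1)e^{-b},$$
and so $b \leq \log(4\gamma^2+2\gamma)$.

From now on $p_0 \sim cN^{(\zeta-1)/2}$, and $N$ is so large that $p_0 \leq \frac12$.
The function $u$ is nondecreasing and $u \geq -p_0$.
A stream with $Z_{nst} \sim {\rm N}(a,1)$ contributes to the mean of $e^{-V_{st}}$ the factor
$$\psi(a):=E\,\frac{1}{1+u(Y+a)}=1-E\,\frac{u(Y+a)}{1+u(Y+a)}.$$
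The next lemma reduces the delay to this one function.
Its use of disjoint windows follows \cite{Cha17}.

\begin{lem} \label{lem2}
{\rm (i)} $D_{N,m}(T_S) \leq \gamma$ for $0 \leq m \leq N$.

{\rm (ii)} Fix $0<\epsilon<1$.
Then $D_{N,m}(T_S) \leq [1+o(1)]k$, uniformly over $1 \leq m \leq N$ and $k \in \cK$ such that
\begin{equation} \label{cond}
\psi(\mu\sqrt k)^m \leq \exp(-N^{\zeta+\epsilon}).
\end{equation}
\end{lem}

\begin{proof}
Work under $P_\nu$, given $T_S \geq \nu$ and $\cN=A$, where $\#A=m$.

(i) Let $T'$ be the run length of the same rule started afresh on the noise $Y_{nt}$, $t \geq \nu$.
It has mean $\gamma$, and $T_S-\nu+1 \leq T'$ because $X_{nt} \geq Y_{nt}$ and $u$ is nondecreasing.

(ii) Cut the times from $\nu$ onwards into consecutive windows of length $k$.
Their scores are i.i.d., and $T_S$ stops no later than the end of the first window whose score reaches $b$.
The expected delay is thus at most $k/(1-\theta)$, where $\theta$ is the probability that such a score $V$ is below $b$.
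By Markov's inequality,
\begin{equation} \label{theta}
\theta \leq e^bEe^{-V}=e^b\,\psi(0)^{N-m}\,\psi(\mu\sqrt k)^m.
\end{equation}
Now $\frac{1}{1+u}=1-u+\frac{u^2}{1+u}$ and $1+u \geq \max(\frac12,|u|) \geq \frac12|u|^\epsilon$.
Since $Eu(Y)=0$ and $Ef(Y)^{2-\epsilon}<\infty$,
$$0 \leq \psi(0)-1 \leq 2E|u(Y)|^{2-\epsilon}=O(p_0^{2-\epsilon})=o(N^{\zeta-1+\epsilon}).$$
Together with the bound on $b$ this gives $e^b\psi(0)^{N-m} \leq e^b\psi(0)^N \leq \exp\{o(N^{\zeta+\epsilon})\}$.
By \eqref{cond} and \eqref{theta}, $\theta \to 0$ uniformly.
\end{proof}

For parts (a) and (b) we find $k \in \cK$ and a constant $0<\eta<1$ with
\begin{equation} \label{gain}
1-\psi(\mu\sqrt k) \geq N^{\beta+\zeta-1+\eta+o(1)}.
\end{equation}

Case 0: $\beta<\frac{1-\zeta}{2}$.
Take $k=1$.
Since $|u/(1+u)| \leq 2p_0|f-1|$, dominated convergence gives
$$[1-\psi(\mu)]/p_0 \to Ef(Y+\mu)-1>0.$$
Hence \eqref{gain} holds with $\eta=\frac{1-\zeta}{2}-\beta$.

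\medskip
Case 1: $\frac{1-\zeta}{2}<\beta<1-\zeta$.
Take $k=\lceil(1+\delta)^2\,2\mu^{-2}\rho\log N\rceil$, with $0<\delta<q_*-1$.
For large $N$ we have $k \leq k_1$, so $k \in \cK$.
Let $z=q_*\sqrt{2\rho\log N}$.
Then $u(z) \sim c\lambda N^{(\zeta-1+q_*^2\rho)/2}$, which is positive and, by \eqref{qstar}, bounded.
As $u/(1+u)$ is nondecreasing and at least $-2p_0$,
$$1-\psi(\mu\sqrt k) \geq \frac{u(z)}{1+u(z)}\,P\big\{Y \geq (q_*-1-\delta)\sqrt{2\rho\log N}\big\}-2p_0.$$
The probability is $N^{-(q_*-1-\delta)^2\rho+o(1)}$.
By \eqref{id2} the first term on the right is $N^{\beta+\zeta-1+\eta+o(1)}$, where
$$\eta=[(q_*-1)^2-(q_*-1-\delta)^2]\rho>0.$$
The term $2p_0$ is of smaller order because $\beta>\frac{1-\zeta}{2}$, and \eqref{gain} follows.

\medskip
In Cases 0 and 1, \eqref{gain} and $\psi^m \leq e^{-m(1-\psi)}$ show that for large $N$, \eqref{cond} holds with $\epsilon=\eta/2$ for all $m \geq Np/2$.
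We apply Lemma \ref{lem2}(ii) to these $m$ and Lemma \ref{lem2}(i) to the others.
Chernoff's bound $P\{M<Np/2\} \leq e^{-Np/8}$, used in the same way in \cite{Hua23}, gives
$$P\{M \geq 1\}\,D_N^+(T_S) \leq D_N(T_S) \leq [1+o(1)]k+\gamma e^{-Np/8}.$$
The last term tends to 0 since $1-\beta>\zeta$, and $P\{M \geq 1\} \to 1$.
Thus $D(T_S) \leq [1+o(1)]k$ for all three criteria.
Part (a) follows because $D \geq 1$, and part (b) follows from Theorem \ref{thm1}(a) on letting $\delta \to 0$.

\medskip
Case 2: $\beta>1-\zeta$.
For $a \geq 0$ and all real $z$ we have $(z^+)^2/4 \geq az/3-a^2/9$.
Since $1+u \geq p_0f$,
$$\psi(a) \leq (\lambda p_0)^{-1}Ee^{a^2/9-a(Y+a)/3}=(\lambda p_0)^{-1}e^{-a^2/6}.$$
Fix $0<\epsilon<1$.
For large $N$ we have $(\lambda p_0)^{-1} \leq \exp(N^\epsilon)$, and then \eqref{cond} holds whenever $k \geq 6\mu^{-2}N^\epsilon(1+N^\zeta/m)$.
The set $\cK$ meets $[h,rh]$ for every positive integer $h$, so by Lemma \ref{lem2}(ii),
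$$D_{N,m}(T_S)=O\big(N^\epsilon(1+N^\zeta/m)\big) \quad \text{uniformly over } 1 \leq m \leq N.$$
For $m \sim N^{1-\beta}$ this is $O(N^{\beta+\zeta-1+\epsilon})$.
Averaging over $m$ gives the same bound for $D_N^+(T_S)$, because
$$E(M^{-1} \mid M \geq 1) \leq 2E[(M+1)^{-1} \mid M \geq 1] \leq 2E[(M+1)^{-1}] \leq \frac{2}{(N+1)p}.$$
Letting $\epsilon \to 0$ and applying Theorem \ref{thm1}(b) proves \eqref{poly}.
Finally $\log D_N(T_S) \sim N^\zeta$ by \eqref{empty} and Lemma \ref{lem2}(i). \qed

\appendix
\section{Origin of the exponent (\ref{qstar})}

This appendix is not needed for the proofs.
Let $\frac{1-\zeta}{2}<\beta<1-\zeta$, $x=\sqrt{1-\zeta}$ and $y=\sqrt{1-\zeta-\beta}$.
If $q$ is fixed and $k \sim 2\mu^{-2}w\log N$, then the negative term in \eqref{key} dominates as soon as
$$w<\frac{q\beta-(1-\zeta)}{q(q-1)}=\frac{x^2}{q}-\frac{y^2}{q-1}.$$
The right-hand side increases up to $q=x/(x-y)$ and decreases afterwards.
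Its maximum over $(1,2]$ is therefore at $q_*$, and by \eqref{id1},
$$\rho(\beta,\zeta)=\max_{1<q \leq 2}\frac{q\beta-(1-\zeta)}{q(q-1)}.$$
The formula for $\rho$ changes at $\beta=\frac{3(1-\zeta)}{4}$ because that is where the maximizer leaves the endpoint 2.
The number $q_*$ also occurs in Theorem 3 of \cite{Cha17}, as the ratio of assumed to true mean shift prescribed there for CUSUM scores.

\end{document}
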